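\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\vv{\mathbf{v}}
\def\w{\mathbf{w}}
\def\ite{{\rm Int}\,}
\def\dist{{\rm dist}}
\def\sgn{{\rm sgn}}

\begin{document}

\title{On the best rate of the log-barrier without convex representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\K\subset\R^n$ be a compact convex set described by finitely many $C^1$ inequalities, possibly nonconcave, which satisfy Slater's condition and Lasserre's nondegeneracy condition. Lasserre proved that, for a convex $C^1$ objective, the optimality gap at the stationary points of the log-barrier tends to zero with the parameter $\mu$. We determine which rates can be guaranteed by choosing the best such representation of $\K$. Let $\omega>0$ be nondecreasing, with $\omega(t)/t$ nonincreasing. Then every such $\K$ has a representation of this kind with gap $O(\omega(\mu))$ for all objectives if and only if $\int_0^1dt/\omega(t)<\infty$. So $\mu\ln^{1+\epsilon}(1/\mu)$ is always attainable and $\mu\ln(1/\mu)$ is not. The lower bound holds in the plane, for local minimizers and a linear objective. If the representation must be $C^\infty$, no power $\mu^\theta$ with $\theta>1/2$ can be guaranteed.
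\end{abstract}

\maketitle

\section{Introduction}

Let $f:\R^n\to\R$ be convex and of class $C^1$, and let
\begin{equation}\label{pb}
f^*:=\min\{f(\x):\x\in\K\},\qquad
\K:=\{\x\in\R^n: g_j(\x)\geq0,\ j=1,\ldots,m\},
\end{equation}
where $\K$ is compact and convex. The functions $g_j\in C^1(\R^n)$ form a {\it representation} of $\K$, and they need not be concave. Where they are all positive, the {\it log-barrier} with parameter $\mu>0$ is
\begin{equation}\label{phi}
\phi_\mu(\x):=f(\x)-\mu\sum_{j=1}^m\ln g_j(\x).
\end{equation}
We call $f(\x)-f^*$ the {\it gap} at $\x$.

For concave $g_j$, the gap at a stationary point of $\phi_\mu$ is at most $m\mu$ \cite[\S11.2]{boyd}. Lasserre \cite{las1,las2} replaced concavity by the requirement that active constraints have nonzero gradients. Under this condition and Slater's, he showed in \cite{las2} that the gap at arbitrary stationary points still tends to zero with $\mu$. He gave no rate, and stressed that efficiency depends on the representation. This raises the question studied here: how far can his theorem be improved if one may {\it choose} the representation? For instance, can one always get back the rate $O(\mu)$, or a convex barrier?

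Dutta \cite{dutta} extended the convergence theorem to nonsmooth objectives. Durea and Strugariu \cite{durea} related its hypotheses to the Mangasarian--Fromovitz condition and proposed a barrier built from the geometry of $\K$. Among quantitative results, Hinder and Ye \cite{hinder} bound the cost of reaching approximate Fritz John points with nonconvex constraints, but assume concavity when they bound the gap. Basu and Mohammad-Nezhad \cite{basu} obtain H\"older rates for bounded central paths of polynomial problems. In both works the representation is given. On the side of changing it, Helton and Nie \cite[\S4]{helton} construct concave defining functions under positive curvature assumptions. Badly behaved central paths of convex programs appear in \cite{gilbert,bolte}. We know of no earlier lower bound on the gap, beyond order $\mu$, that holds for all nondegenerate representations of a set.

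{\bf Contribution.} Call a representation {\it admissible} if it satisfies Lasserre's hypotheses (Assumption \ref{ass} below). Call $\omega:(0,\infty)\to(0,\infty)$ a {\it rate} if $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing. The answer to the question is decided by the integral
\[I(\omega):=\int_0^1\frac{dt}{\omega(t)},\]
familiar from Osgood's uniqueness criterion for differential equations \cite{osgood}.
\begin{itemize}
\item If $I(\omega)<\infty$, every admissible representation can be replaced by another, with the same $m$ and the same Karush-Kuhn-Tucker (KKT) points and multipliers, for which all stationary points have gap $O(\omega(\mu))$ for every $f$ (Theorem \ref{upper}).
\item If $I(\omega)=\infty$, there is a planar set, admissibly represented by three $C^\infty$ functions, on which this rate fails in {\it every} admissible representation. It fails along a sequence of local minimizers, for a linear objective that may depend on the representation. No admissible representation of this set has a convex barrier (Theorem \ref{lower}).
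\item The good representation is only $C^1$, and a loss of smoothness cannot be avoided. For one planar problem with $C^\infty$ data, no admissible $C^r$ representation, $r\geq4$, has gap $O(\mu^\theta)$ with $\theta>\frac12+\frac1{2r}$ (Theorem \ref{smooth}).
\end{itemize}
Thus $\mu\ln(1/\mu)(\ln\ln(1/\mu))^{1+\epsilon}$ can always be achieved when $\epsilon>0$, but not when $\epsilon=0$. (A rate defined near $0$ is extended by a constant.)

The obstruction is simple to describe. A concave constraint that vanishes in the relative interior of a face of $\K$ vanishes on the whole face. A nonconcave one may stop being active part of the way along it. This creates a wall of height about $\mu\ln(1/\mu)$ in the graph of $\phi_\mu$, and a local minimizer can be trapped behind the wall. We construct sets on which finitely many nondegenerate constraints cannot avoid such walls.

\section{Main result}

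A representation of the compact convex set $\K$ is admissible when the following holds.

\begin{assumption}\label{ass}
There is a point $\x_0$ with $g_j(\x_0)>0$ for all $j$, and $\nabla g_j(\x)\neq0$ whenever $\x\in\K$ and $g_j(\x)=0$.
\end{assumption}

In this case $\ite\K$ is exactly the set where all $g_j$ are positive. We write $A\asymp A'$ if $cA'\leq A\leq CA'$ for some positive constants $c,C$.

A rate is continuous and satisfies $\omega(Mt)\leq M\omega(t)$ for $M\geq1$. We put $\omega(0):=\omega(0^+)$ and
\[\mu_k:=\exp(-2^k),\qquad \gamma_k:=\min\{1,\,2^k\mu_k/\omega(\mu_k)\}.\]
Since $t/\omega(t)$ is nondecreasing, $\int_{\mu_{k+1}}^{\mu_k}dt/\omega(t)\leq2^k\mu_k/\omega(\mu_k)$. Therefore
\begin{equation}\label{series}
I(\omega)=\infty\quad\Longrightarrow\quad\sum_k\gamma_k=\infty.
\end{equation}

Part (a) of the first lemma is a uniform version of the multiplier bound in \cite{las2}.

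\begin{lem}\label{basic}
Let $(g_j)$ be admissible.

{\rm(a)} There is $C\geq1$, independent of $f$, such that $\mu/g_j(\x)\leq C(1+\|\nabla f(\x)\|)$ for all $j$, all $\mu\leq1$ and all stationary points $\x$ of $\phi_\mu$.

{\rm(b)} If $S\subset\K$ is compact and $S+\vv\subset\ite\K$, then $g_j(\x+t\vv)\asymp t+g_j(\x)$ for $\x\in S$ and $0\leq t\leq1$.

{\rm(c)} For fixed $f$, the gap at global minimizers of $\phi_\mu$ is at most $m\mu\ln(1/\mu)+O(\mu)$.
\end{lem}

\begin{proof}
Let $\x\in\K$ with $g_j(\x)=0$. The affine function $\z\mapsto\langle\nabla g_j(\x),\z-\x\rangle$ is nonconstant and, by convexity of $\K$, nonnegative on $\K$. So it is positive on $\ite\K$. By compactness there are $\kappa,C_0>0$ with
\begin{equation}\label{inward}
\langle\nabla g_j(\x),\x_0-\x\rangle\geq\kappa-C_0\,g_j(\x)\qquad\forall\,\x\in\K,\ \forall j.
\end{equation}
At a stationary point this gives $\langle\nabla f(\x),\x_0-\x\rangle\geq\kappa\sum_j\mu/g_j(\x)-C_0m\mu$, whence (a).

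The ratio of the two sides in (b) is positive and continuous on $S\times[0,1]$, except at the points $(\x,0)$ with $g_j(\x)=0$. For $(\x',t)$ near such a point, $g_j(\x'+t\vv)=g_j(\x')+\theta t$ with $\theta$ close to $\langle\nabla g_j(\x),\vv\rangle>0$. So (b) follows by compactness.

For (c), let $\x^*$ solve (\ref{pb}). By (b), $\phi_\mu(\x^*+\mu(\x_0-\x^*))\leq f^*+m\mu\ln(1/\mu)+O(\mu)$, whereas $\phi_\mu\geq f-O(\mu)$ on $\ite\K$.
\end{proof}

\subsection{The upper bound}
We need a standard form of smoothing with control of the gradient; compare \cite{rifford}.

\begin{lem}\label{moll}
Let $U\subset\R^n$ be open, $q:U\to\R$ locally Lipschitz, and $\eta:U\to(0,\infty)$ continuous. Let $\mathcal D\subset\mathcal O\subset U\times\R^n$, where $\mathcal O$ is open with convex fibres over $U$, and the part of $\mathcal D$ over each compact subset of $U$ is compact. Suppose that $(\x,\nabla q(\x))\in\mathcal D$ almost everywhere. Then some $\tilde q\in C^\infty(U)$ satisfies $q-\eta\leq\tilde q\leq q$ and $(\x,\nabla\tilde q(\x))\in\mathcal O$ on $U$.
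\end{lem}

\begin{proof}
Let $(\chi_i)_{i\geq1}$ be a locally finite smooth partition of unity on $U$ with compact supports $S_i$. By compactness there is $\delta_i>0$ such that $(\x,\nabla q(\x')+\w)\in\mathcal O$ for all $\x\in S_i$, all $\|\w\|\leq\delta_i$, and almost all $\x'$ with $\|\x'-\x\|\leq\delta_i$. Let $q_i$ be a mollification of $q$ of radius less than $\delta_i$, minus a constant. As the fibres are convex, $(\x,\nabla q_i(\x)+\w)\in\mathcal O$ for the same $\x$ and $\w$. The radius and the constant can be chosen so that, on $S_i$,
\[q-\eta\leq q_i\leq q,\qquad |q_i-q|\,\|\nabla\chi_i\|\leq2^{-i}\min\{\delta_l:S_l\cap S_i\neq\emptyset\}.\]
Put $\tilde q:=\sum_i\chi_iq_i$ and $\w:=\sum_i(q_i-q)\nabla\chi_i$. Then $\|\w\|\leq\delta_l$ on $S_l$. Since $\sum_i\nabla\chi_i=0$, we have $\nabla\tilde q=\sum_l\chi_l(\nabla q_l+\w)$, a convex combination of points of the fibre.
\end{proof}

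\begin{thm}\label{upper}
Let $\omega$ be a rate with $I(\omega)<\infty$, and let $(g_j)_{j=1}^m$ be an admissible representation of $\K$. There are an admissible representation $(\tilde g_j)_{j=1}^m$ of $\K$ and a constant $C$ with the following properties.

{\rm(a)} $\tilde g_j$ and $g_j$ have the same zeros in $\K$, and the same gradients at these zeros. In particular, KKT points and multipliers are unchanged.

{\rm(b)} For every convex $f\in C^1(\R^n)$ and $0<\mu\leq1$, every stationary point $\x$ of the log-barrier of $(\tilde g_j)$ satisfies
\[f(\x)-f^*\leq C\,(1+\|\nabla f(\x)\|)\,\omega(\mu).\]
\end{thm}

\begin{proof}
Fix $j$, and write $g:=g_j$ and $Z:=\{\x\in\K:g(\x)=0\}$. A concave $g$ would satisfy $\langle\nabla g(\x),\x-\z\rangle\leq g(\x)$ for $\x,\z\in\K$. We construct $\tilde g$ with the weaker property
\begin{equation}\label{almost}
\langle\nabla\tilde g(\x),\x-\z\rangle\leq4\,\omega(\tilde g(\x))\qquad\forall\,\x\in\K\setminus Z,\ \z\in\K.
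\end{equation}

{\it An infimal convolution.} As $I(\omega)<\infty$ and $\omega(s)\leq\omega(1)s$ for $s\geq1$, the map $t\mapsto\int_0^tds/\omega(s)$ is an increasing bijection of $[0,\infty)$. Its inverse $p$ satisfies $p(0)=0$ and $p'=\omega(p)$, is positive on $(0,\infty)$, and tends to infinity. For $\x\in\R^n$ let
\begin{equation}\label{infconv}
q(\x):=\min_{\tau\geq0,\ \z\in\K}\ \{g(\y)+p(\tau)\},\qquad\mbox{where }\y:=e^{-\tau}\x+(1-e^{-\tau})\z.
\end{equation}
When $\x$ stays in a ball containing $\K$, so does $\y$. Hence $q$ is locally Lipschitz, and the minimizers $(\tau,\z)$ are locally bounded. Let $\mathcal D$ be the set of pairs $(\x,e^{-\tau}\nabla g(\y))$ given by minimizers. Its part over each compact set is compact. It contains $(\x,\nabla q(\x))$ wherever $q$ is differentiable, because fixing a minimizer gives a $C^1$ majorant of $q$ which touches $q$ at $\x$.

Clearly $q\leq g$ on $\R^n$. For $\x\in\K$ both terms in (\ref{infconv}) are nonnegative. So $q>0$ on $\K\setminus Z$, while for $\x\in Z$ we have $q(\x)=0$ and every minimizer has $\tau=0$. Thus the fibre of $\mathcal D$ over $\x\in Z$ is $\{\nabla g(\x)\}$.

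Let $(\tau,\z)$ be a minimizer for $\x\in\K$, and let $\z'\in\K$ and $\sigma>0$. By convexity of $\K$, the point
\[\y_\sigma:=\y+(e^{-\tau}-e^{-\tau-\sigma})(\z'-\x)\]
belongs to $e^{-\tau-\sigma}\x+(1-e^{-\tau-\sigma})\K$. Hence $g(\y_\sigma)+p(\tau+\sigma)\geq g(\y)+p(\tau)$. Differentiating at $\sigma=0$ and using $p(\tau)\leq q(\x)$, we get
\begin{equation}\label{key}
\langle e^{-\tau}\nabla g(\y),\x-\z'\rangle\leq\omega(p(\tau))\leq\omega(q(\x)).
\end{equation}

{\it Smoothing.} Let $U:=\R^n\setminus Z$ and $d(\x):=\dist(\x,Z)$. The nondecreasing function
\[b(t):=\max\{\|\vv-\nabla g(\x)\|:(\x,\vv)\in\mathcal D,\ d(\x)\leq t\}\]
tends to $0$ with $t$, by compactness. So does $\beta(t):=t+t^{-1}\int_t^{2t}b$, which is continuous and exceeds $b(t)$ for $t>0$. Let $\mathcal O$ consist of the pairs $(\x,\vv)\in U\times\R^n$ such that
\begin{itemize}
\item $\|\vv-\nabla g(\x)\|<\beta(d(\x))$ (this condition is dropped if $Z=\emptyset$);
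\item if $\x\in\K$, then $\max_{\z\in\K}\langle\vv,\x-\z\rangle<2\omega(q(\x))$.
\end{itemize}
This set is open and has convex fibres. By (\ref{key}) it contains the part of $\mathcal D$ over $U$. Apply Lemma \ref{moll} with $\eta:=(|q|+\dist(\cdot,\K))/2$, and extend the resulting function by $0$ on $Z$. Call the extension $\tilde g$.

The function $\tilde g-g$ is continuous, vanishes on $Z$, and is $C^1$ on $U$ with a gradient that tends to $0$ as $d(\x)\to0$. Integrating from a nearest point of $Z$ gives $\tilde g(\x)-g(\x)=o(d(\x))$. So $\tilde g\in C^1(\R^n)$ and $\nabla\tilde g=\nabla g$ on $Z$. On $\K\setminus Z$ we have $\tilde g\geq q/2>0$, and (\ref{almost}) follows.

{\it Conclusion.} Do this for every $j$. Since $\tilde g_j\geq0$ on $\K$ and $\tilde g_j\leq g_j$ on $\R^n$, the $\tilde g_j$ represent $\K$. They satisfy (a), and so they are admissible. At a stationary point $\x$, Lemma \ref{basic}(a) gives $\tilde g_j(\x)\geq\mu/M$ with $M:=C(1+\|\nabla f(\x)\|)\geq1$. If $\x^*$ solves (\ref{pb}), then by (\ref{almost}),
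\[f(\x)-f^*\leq\langle\nabla f(\x),\x-\x^*\rangle\leq4\mu\sum_{j=1}^m\frac{\omega(\tilde g_j(\x))}{\tilde g_j(\x)}\leq4mM\,\omega(\mu/M)\leq4mM\,\omega(\mu).\qedhere\]
\end{proof}

\subsection{The lower bound}
The next lemma produces the walls. What matters is that their widths $x_{k-1}-x_k$ are summable.

\begin{lem}\label{wall}
Let $h_1,\ldots,h_m\geq0$ be continuous on $[a,b]$, with $h_i(a)=0<h_i(b)$ for some $i$, and put
\begin{equation}\label{H}
H_\mu(x):=\sum_{j=1}^m\ln(\mu+h_j(x)).
\end{equation}
There are a constant $C$ and a decreasing sequence $(x_k)$ in $(a,b)$ such that, for all large $k$,
\[H_{\mu_k}(x_{k-1})-H_{\mu_k}(x_k)\geq2^{k-1}-C.\]
\end{lem}

\begin{proof}
Let $J(x):=\{j:h_j(x)=0\}$. Among the points of $(a,b)$ where $h_i>0$, choose $b'$ with $|J(b')|$ minimal, and put $J:=J(b')$. Let $a'$ be the largest zero of $\prod_{j\notin J}h_j$ in $[a,b']$; it exists because $i\notin J$. For $x\in(a',b']$ we have $J(x)\subset J$ and $h_i(x)>0$, so $J(x)=J$ by minimality.

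For large $k$ let $x_k$ be the largest point of $(a',b']$ where $\prod_{j\notin J}h_j=\mu_k$. This sequence decreases. If $A\geq1$ bounds all the $h_j$, then $\mu_k\leq A^mh_j(x_k)$ for $j\notin J$. Hence
\[H_{\mu_k}(x_k)\leq|J|\ln\mu_k-2^k+m\ln(1+A^m),\qquad
H_{\mu_k}(x_{k-1})\geq|J|\ln\mu_k-2^{k-1}.\qedhere\]
\end{proof}

Both of our planar sets have the following form. Let $k$ range over an infinite set of positive integers, and let $I_k:=[c_k-\rho_k,c_k+\rho_k]$, with $\rho_k:=2^{-k-3}$, be disjoint intervals in $(0,1)$. Let $P_k$ be a polynomial of degree at most $3$ which is nonpositive on $(-\infty,c_k]$, and nonnegative and convex on $[c_k,\infty)$. Assume that the coefficients of $P_k$ are $O(\theta^k)$ for every $\theta>0$, and that $\sum_kP_k'(1)\leq1/4$. Put
\begin{equation}\label{planar}
\psi:=\sum_k\max\{0,P_k\},\qquad \K_\psi:=\{(x,y):y\geq\psi(x),\ x^2+y^2\leq9\}.
\end{equation}
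The function $\psi$ is convex, and differentiable except possibly at the $c_k$. On $[0,1]$ its values and slopes lie in $[0,1/4]$.

Given a representation of $\K_\psi$, we set $h_j(x):=g_j(x,\psi(x))$ for $x\in[0,1]$ and define $H_\mu$ by (\ref{H}). For small $\mu$,
\begin{equation}\label{osc}
\max H_\mu-\min H_\mu\leq2m\ln(1/\mu).
\end{equation}

\begin{lem}\label{trap}
{\rm(a)} $\K_\psi$ has an admissible representation by three $C^\infty$ functions.

{\rm(b)} For each admissible representation of $\K_\psi$ there are $B,\bar\mu>0$ with the following property. Let $0<\mu\leq\bar\mu$, let $f(x,y)=y-sx$ with $0\leq s\leq1/4$, and put
\[V(x):=\psi(x)-sx-\mu H_\mu(x).\]
If $0\leq x'<\hat x<x''\leq1$ and $V(\hat x)+B\mu<\min\{V(x'),V(x'')\}$, then $\phi_\mu$ has a local minimizer in $\ite\K_\psi$ whose first coordinate lies in $(x',x'')$.
\end{lem}

\begin{proof}
(a) Let $\chi:\R\to[0,1]$ be $C^\infty$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $i=0,1$ put
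\[\psi_i(x):=\sum_k\chi\big(i+(x-c_k)/\rho_k\big)P_k(x).\]
These series converge locally uniformly with all derivatives. The $k$th term is at most $\max\{0,P_k\}$. Equality holds outside the open right half of $I_k$ if $i=0$, and outside the open left half if $i=1$. These halves are all disjoint, so $\psi=\max\{\psi_0,\psi_1\}$. The functions $y-\psi_0(x)$, $y-\psi_1(x)$ and $9-x^2-y^2$ then form an admissible representation, with $\x_0=(0,1)$.

(b) Let $\Phi(x,t):=\phi_\mu(x,\psi(x)+t)$ on $[x',x'']\times(0,1]$. Use Lemma \ref{basic}(b), with $S$ the graph of $\psi$ over $[0,1]$ and $\vv=(0,1)$. Note that $t+h_j\leq(1+t/\mu)(\mu+h_j)$, and that $m\ln(1+\sigma)-\sigma/2$ is bounded above for $\sigma\geq0$. This gives a constant $B$, depending only on the representation, with
\[\Phi(x,t)\geq V(x)+t/2-B\mu/2,\qquad \Phi(x,\mu)\leq V(x)+B\mu/2.\]
So $\Phi>\Phi(\hat x,\mu)$ on the sides $x=x'$ and $x=x''$. For small $\mu$ the same holds on the side $t=1$, since $V$ oscillates by at most $1/4+2m\mu\ln(1/\mu)$. Finally $\Phi\to\infty$ uniformly as $t\to0$, because $\prod_jg_j$ vanishes on $\partial\K_\psi$. Thus $\Phi$ attains its minimum in the open rectangle.
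\end{proof}

\begin{thm}\label{lower}
Let $\omega$ be a rate with $I(\omega)=\infty$. There is a compact convex set $\K\subset\R^2$, admissibly represented by three $C^\infty$ functions, with the following property. For every admissible representation of $\K$, with any number of constraints, there are a linear $f$ with a unique minimizer on $\K$, a sequence of parameters $\mu\to0$, and local minimizers $\x_\mu$ of $\phi_\mu$, such that
\begin{equation}\label{slow}
\frac{f(\x_\mu)-f^*}{\max\{\omega(\mu),\,\mu\ln(1/\mu)\}}\longrightarrow\infty.
\end{equation}
Moreover, $-\sum_j\ln g_j$ is not convex on $\ite\K$ for any admissible representation.
\end{thm}

\begin{proof}
{\it The set.} We take $\K=\K_\psi$ with $P_k(x)=w_k(x-c_k)$ and $w_k>0$. Over each $I_k$, the graph of $\psi$ then consists of two edges meeting at a corner. Start with $c_1:=1/2$ and $w_1:=1/8$. At stage $\nu=1,2,\ldots$ select an endpoint $e_\nu$ of an interval already constructed, in such a way that every endpoint ever created is selected infinitely often.

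Choose $0<\ell_\nu\leq1/\nu$ so that the segment of length $2\ell_\nu$ going from $e_\nu$ away from its interval lies in $(0,1)$ and meets the existing intervals only at $e_\nu$. By (\ref{series}), the $\gamma_k$ with $\gamma_k\geq k^{-2}$ have infinite sum. So there is a finite set $N_\nu$ of integers $k\geq\max\{5,\nu/\ell_\nu\}$, larger than all indices used before, such that
\begin{equation}\label{block}
\gamma_k\geq k^{-2}\ \mbox{ on }N_\nu,\qquad\sum_{k\in N_\nu}\delta_k\geq1,\qquad\mbox{where }\delta_k:=\ell_\nu\gamma_k/\nu.
\end{equation}
The intervals $I_k$, $k\in N_\nu$, have total length less than $\ell_\nu$. Place them disjointly in the half of the segment far from $e_\nu$, with larger indices nearer to $e_\nu$. Put $w_k:=2^k\mu_k/\delta_k$. Then
\[\nu\,2^k\mu_k\leq w_k\leq k^32^k\mu_k\qquad(k\in N_\nu).\]
So the requirements for (\ref{planar}) hold, and $\sum_{l>k}w_l<w_k$ for every index $k$.

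Let $X$ be the closure of the set of endpoints. It contains no $c_k$, so $\psi'$ exists on $X$ and, by convexity, is continuous there. Every neighbourhood of a point of $X$ contains a whole interval $I_k$. In particular $X$ has no isolated point. For $u\in X$ let
\[f_u(x,y):=y-\psi'(u)\,x.\]

{\it Bad endpoints are dense.} Fix an admissible representation. Call an endpoint $e$ of $I_i$ {\it bad} if some $h_j$ vanishes at $e$ but not identically between $e$ and $c_i$.

Let $O\neq\emptyset$ be open in $X$, and choose $u\in O$ so that the nonempty set $J(u):=\{j:h_j(u)=0\}$ has minimal size. For $u'\in X$ near $u$ we have $J(u')\subset J(u)$, hence $J(u')=J(u)$. So there is an interval $I_i$, with both endpoints in $O$, such that some $h_j$ vanishes at both. If neither endpoint were bad, $g_j$ would vanish on both edges over $I_i$. Its gradient would then vanish at the corner, contrary to Assumption \ref{ass}. So $O$ contains a bad endpoint.

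{\it A bad endpoint gives traps.} Let $e$ be a bad left endpoint of $I_i$; right endpoints are treated symmetrically. Choose $b\in(e,c_i)$ and $j$ with $h_j(e)=0<h_j(b)$, and let $(x_k)$ be given by Lemma \ref{wall} on $[e,b]$. Let $\nu$ be large with $e_\nu=e$. The numbers $x_{k-1}-x_k$ are summable, so by (\ref{block}) some $k\in N_\nu$ satisfies
\[x_{k-1}-x_k\leq\delta_k/8.\]
All intervals between $I_k$ and $e$ have index greater than $k$. Hence, for all $u\in X$ near the left endpoint of $I_k$,
\[w_k\leq\varepsilon:=\psi'(e)-\psi'(u)\leq2w_k.\]
Take $f=f_u$ and $\mu=\mu_k$ in Lemma \ref{trap}(b). On $[e,c_i]$ we have $V(x)=\varepsilon x-\mu_kH_{\mu_k}(x)$ up to a constant. By Lemma \ref{wall} and (\ref{osc}),
\begin{align*}
V(x_k)-V(x_{k-1})&\geq\mu_k(2^{k-1}-C)-w_k\delta_k/4=\mu_k(2^{k-2}-C),\\
V(c_i)-V(x_{k-1})&\geq w_k(c_i-b)-2m\,2^k\mu_k\geq2^k\mu_k\,(\nu(c_i-b)-2m).
\end{align*}
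For large $\nu$ both exceed $B\mu_k$. So $\phi_{\mu_k}$ has a local minimizer with first coordinate greater than $e$. To the right of $c_k$ the function $\psi(x)-\psi'(u)x$ has slope at least $w_k$, and $e-c_k\geq\ell_\nu$. The gap at this local minimizer is therefore at least
\[w_k\ell_\nu=\nu\,2^k\mu_k/\gamma_k=\nu\max\{\omega(\mu_k),\,\mu_k\ln(1/\mu_k)\}.\]

{\it A single objective.} Let $A_N$ be the interior in $X$ of the set of $u$ such that, for $f=f_u$ and some $k\geq N$, the ratio in (\ref{slow}) is at least $N$ at a local minimizer of $\phi_{\mu_k}$. As $\ell_\nu\to0$, the previous step shows that the closure of $A_N$ contains every bad endpoint. So $A_N$ is open and dense in $X$.

The point $(u,\psi(u))$ minimizes $f_u$ on $\K$. It is the only minimizer unless $u$ is an endpoint of a maximal nondegenerate interval on which $\psi$ is affine, and there are countably many such $u$. Since $X$ is compact and has no isolated point, Baire's theorem gives $u\in\bigcap_NA_N$ outside this countable set. Then $f=f_u$ satisfies (\ref{slow}).

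By Lemma \ref{basic}(c), the local minimizers in (\ref{slow}) are eventually not global. So $\phi_\mu$ is not convex and, $f$ being linear, neither is $-\sum_j\ln g_j$.
\end{proof}

Theorems \ref{upper} and \ref{lower} together give the announced characterization.

\begin{cor}
Let $\omega$ be a rate and $n\geq2$ arbitrary. If $I(\omega)<\infty$, every compact convex set in $\R^n$ with an admissible representation has one for which the gap at stationary points is $O(\omega(\mu))$ for each convex $f\in C^1(\R^n)$. Conversely, if this holds for $n=2$, then $I(\omega)<\infty$.
\end{cor}

\subsection{Smooth representations}
With more derivatives, Taylor's formula carries the shape of the boundary beyond the arc on which a constraint is active. This can force much steeper walls.

\begin{thm}\label{smooth}
There is a compact convex set $\K\subset\R^2$, admissibly represented by three $C^\infty$ functions, such that the following holds for $f(x,y)=y$. For every integer $r\geq4$ and every admissible representation of $\K$ by functions in $C^r(\R^2)$, there are a sequence $\mu\to0$ and local minimizers $\x_\mu$ of $\phi_\mu$ with
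\[f(\x_\mu)-f^*\geq\mu^{\frac12+\frac1{2r}}\big/\ln^2(1/\mu).\]
\end{thm}

\begin{proof}
Let $(r_k)_{k\geq1}$ be a sequence of integers $\geq4$ taking each such value infinitely often. Put
\[a_1:=1/100,\qquad t_k:=e^{-1/a_k},\qquad a_{k+1}:=a_k\,t_k^{(r_k+1)/2},\qquad b_k:=2^{-k},\]
\[c_k:=b_k+t_k,\qquad P_k(x):=a_k(x-b_k)^2(x-c_k).\]
Since $t_k\leq a_k\leq100^{-k}$ and $a_{k+1}/a_k\to0$, the requirements for (\ref{planar}) hold. Let $\K:=\K_\psi$, so that $f^*=0$.

Fix an admissible $C^r$ representation, and let $k$ be large with $r_k=r$. Constants below do not depend on $k$. Write $a,b,t$ for $a_k,b_k,t_k$, and set
\[\mu:=t^r,\qquad\delta:=\sqrt{\mu/(at)}=o(t).\]
Let $Q:=\sum_{l>k}P_l$, a cubic with bounded coefficients. Then $\psi=Q$ on $[b,b+t]$ and $\psi=Q+P_k$ on $[b+t,b+2t]$. On $[b,b+t]$ we have $Q'\leq3\sum_{l>k}a_l$, while both $P_{k+1}$ and $P'_{k+1}$ are at least $8^{-k-2}a_{k+1}$. So on this interval
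\begin{equation}\label{Q}
\min\{Q,Q'\}\geq a^2t^{(r+1)/2},\qquad Q'\leq4a\,t^{(r+1)/2}.
\end{equation}

Some $g_i$ vanishes at infinitely many points of the graph of $\psi$ over $[b+t,b+2t]$. The function $G(x):=g_i(x,Q(x)+P_k(x))$ thus has $r$ zeros there, and its $r$th derivative is bounded. By Rolle's theorem, $|G|=O(\mu)$ on $[b,b+2t]$. For large $k$ the constraint $g_i$ must be active at the origin, so $\partial_yg_i\asymp1$ near the origin by (\ref{inward}) with $\x_0=(0,1)$. The mean value theorem gives $h_i-G\asymp|P_k|$ on $[b,b+t]$. As $h_i\geq0$, it follows that
\[\mu+h_i(b+\xi)\asymp\mu+|P_k(b+\xi)|\asymp at\,(\delta^2+\xi^2)\qquad(0\leq\xi\leq t/2).\]

The other constraints cannot cancel this wall. On $[b,b+t]$, each $h_j$ is within $C\mu$ of its Taylor polynomial $\pi_j$ of degree $r-1$, and so $\mu+h_j\asymp\pi_j+(C+1)\mu$. Therefore
\[\exp H_\mu(b+\xi)\asymp(\delta^2+\xi^2)\,\Pi(\xi)\qquad(0\leq\xi\leq t/2),\]
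where $\Pi$ is a polynomial of degree at most $mr$, positive on $[0,t/2]$. By equivalence of norms and scaling, $\Pi(0)\leq C'\max_{[\lambda,2\lambda]}|\Pi|$ for all $\lambda>0$, with $C'$ depending only on $mr$. So for fixed $R\geq1$ and large $k$, some $\xi\in[R\delta,2R\delta]$ satisfies
\[H_\mu(b+\xi)-H_\mu(b)\geq2\ln R-C'',\]
with $C''$ independent of $R$. Fix $R$ so that the right side is at least $B+1$, with $B$ as in Lemma \ref{trap}(b). By (\ref{Q}) and (\ref{osc}), with $s=0$,
\begin{align*}
V(b)-V(b+\xi)&\geq(B+1)\mu-8R\sqrt a\,\mu,\\
V(b+t)-V(b+\xi)&\geq\tfrac12a^2t^{(r+3)/2}-2m\mu\ln(1/\mu).
\end{align*}
Since $a=1/\ln(1/t)$ and $(r+3)/2<r$, both exceed $B\mu$ for large $k$. Lemma \ref{trap}(b) gives a local minimizer with first coordinate greater than $b$. Its gap is at least $Q(b)\geq a^2t^{(r+1)/2}$, and $a=r/\ln(1/\mu)$.
\end{proof}

\subsection{Discussion}
Theorem \ref{upper} is an existence statement. Evaluating (\ref{infconv}) requires a minimization over $\K$, and we make no claim about its cost. The lower bounds concern barriers of the form (\ref{phi}) under Assumption \ref{ass}, in the original variables. Every convex body has a self-concordant barrier, whose minimizers have gap $O(\mu)$ \cite{nesterov}. Theorem \ref{lower} shows that such a barrier cannot always be obtained from nondegenerate $C^1$ constraints. Theorem \ref{smooth} does not cover representations that are only $C^2$ or $C^3$.

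Lemma \ref{basic}(c) and Theorem \ref{lower} also separate two kinds of points which \cite{las2} treats alike. Global minimizers of $\phi_\mu$ have gap $O(\mu\ln(1/\mu))$ in every admissible representation, whereas for local minimizers there may be no admissible representation with this property.

The set in Theorem \ref{lower} depends on $\omega$ and has infinitely many corners. If the bound is required to be uniform in the objective, as in Theorem \ref{upper} and as a stopping rule needs, then a single familiar semialgebraic set shows that the threshold is exact.

\begin{ex}
Identify a monic quartic $p\in\R[T]$ with the vector $(a_0,\ldots,a_3)$ of its lower coefficients, and let
\[\K:=\{p\in\R^4:\ p(T)\geq0\ \ \forall\,T\in\R,\quad\|p\|\leq10\}.\]
{\it For a rate $\omega$, the following are equivalent: {\rm(i)} $I(\omega)<\infty$; {\rm(ii)} there are an admissible representation of $\K$ and $C,\bar\mu>0$ such that the gap is at most $C\omega(\mu)$ for all linear $f$ of norm one, all $\mu\leq\bar\mu$, and all stationary points of $\phi_\mu$.}

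For (i)$\Rightarrow$(ii), by Theorem \ref{upper} it suffices to find one admissible representation. Write $p(T-a_3/4)=T^4+\alpha T^2+\beta T+\zeta$, and let $M(\alpha,\beta):=\min_T(T^4+\alpha T^2+\beta T)$. This function is concave and even in $\beta$, and $M(\alpha,0)=-\min\{\alpha,0\}^2/4$ is $C^1$. Hence
\[M(\alpha,\beta)=M(\alpha,0)-|N(\alpha,\beta)|,\qquad N(\alpha,\beta):=\sgn(\beta)\,(M(\alpha,0)-M(\alpha,\beta)).\]
The function $T^4+\alpha T^2-|\beta|T$ has a unique minimizer $\xi(\alpha,\beta)$ on $[0,\infty)$, because its derivative divided by $T$ is increasing there. So $\xi$ is continuous. For $\beta\neq0$,
\[\nabla N=\big(\sgn(\beta)\,(\xi(\alpha,0)^2-\xi(\alpha,\beta)^2),\ \xi(\alpha,\beta)\big),\]
which extends continuously to $\beta=0$. Thus $N$ is $C^1$. The two functions $\zeta+M(\alpha,0)\pm N(\alpha,\beta)$ have derivative $1$ with respect to $a_0$, and their minimum is $\min_Tp(T)$. With $100-\|p\|^2$ they form an admissible representation.

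Now suppose that (ii) holds and $I(\omega)=\infty$. Let $L:=\sum_j\ln g_j$. For $s,s'\in[0,1]$ consider
\[p_\sigma:=(T-s)^2\big((1-\sigma)(T^2+1)+\sigma(T-s')^2\big).\]
There is $\lambda>0$ such that $p_\sigma\in\partial\K$ and $\|p_\sigma\|<9$ for $-\lambda\leq\sigma\leq1$. So Lemma \ref{basic}(b) applies to this segment, with $\vv$ the constant polynomial $1$. Together with (\ref{inward}), it gives $\|\nabla L(p_\sigma+t)\|\asymp1/t$ for small $t>0$. Thus, for $0\leq\sigma\leq1$, the point $p_\sigma+t$ is stationary for $\mu:=1/\|\nabla L(p_\sigma+t)\|\asymp t$ and the objective $f:=\mu\langle\nabla L(p_\sigma+t),\cdot\rangle$ of norm one. Comparing it with the feasible point $p_{\sigma-\lambda}+t$, we get from (ii)
\[\frac{d}{d\sigma}L(p_\sigma+t)\leq C'\,\omega(t)/t.\]
Also $L(p_\sigma+t)=H_t(\sigma)+O(1)$, where $h_j(\sigma):=g_j(p_\sigma)$. If some $h_j$ vanished at $0$ but not on all of $[0,1]$, Lemma \ref{wall} would give
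\[2^{k-1}-O(1)\leq C'(x_{k-1}-x_k)\,\omega(\mu_k)/\mu_k.\]
Then $\sum_k\gamma_k<\infty$, contrary to (\ref{series}). So a constraint active at $p_0$ is active at $p_\sigma$ for all $\sigma\in[0,1]$.

There are finitely many constraints, so we can choose $s\neq s'$ and $j$ such that $g_j$ vanishes at both $(T-s)^2(T^2+1)$ and $(T-s')^2(T^2+1)$. For $0\leq\sigma<1$ we have $p_\sigma=(T-s)^2\pi$ with $\pi$ a positive monic quadratic. Small changes of $s$ and $\pi$ keep this product in $\K$. Since $g_j(p_\sigma)=0$, the vector $\nabla g_j(p_\sigma)$ is orthogonal to $(T-s)\pi$, $(T-s)^2$ and $T(T-s)^2$. These span the polynomials of degree at most $3$ that vanish at $s$, so $\nabla g_j(p_\sigma)$ is a multiple of $(1,s,s^2,s^3)$. By continuity the same holds at $p_1=(T-s)^2(T-s')^2$. By symmetry, $\nabla g_j(p_1)$ is also a multiple of $(1,s',s'^2,s'^3)$. Hence $\nabla g_j(p_1)=0$ and $g_j(p_1)=0$, contrary to Assumption \ref{ass}.
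\end{ex}

\begin{thebibliography}{99}

\bibitem{basu} S. Basu and A. Mohammad-Nezhad, On the convergence of critical points on real algebraic sets and applications to optimization, arXiv:2506.20565.

\bibitem{bolte} J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022), 553--603.

\bibitem{boyd} S. Boyd and L. Vandenberghe, {\it Convex Optimization}, Cambridge University Press, 2004.

\bibitem{rifford} M.-O. Czarnecki and L. Rifford, Approximation and regularization of Lipschitz functions: convergence of the gradients, Trans. Amer. Math. Soc. 358 (2006), 4467--4520.

\bibitem{durea} M. Durea and R. Strugariu, Optimality conditions and a barrier method in optimization with convex geometric constraint, Optim. Lett. 12 (2018), doi:10.1007/s11590-018-1232-3.

\bibitem{dutta} J. Dutta, Barrier method in nonsmooth convex optimization without convex representation, Optim. Lett. 9 (2015), doi:10.1007/s11590-014-0811-1.

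\bibitem{gilbert} J. C. Gilbert, C. C. Gonzaga and E. Karas, Examples of ill-behaved central paths in convex optimization, Math. Program. 103 (2005), 63--94.

\bibitem{helton} J. W. Helton and J. Nie, Semidefinite representation of convex sets, Math. Program. 122 (2010), 21--64.

\bibitem{hinder} O. Hinder and Y. Ye, Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints, arXiv:1807.00404.

\bibitem{las1} J. B. Lasserre, On representations of the feasible set in convex optimization, Optim. Lett. 4 (2010), 1--5.

\bibitem{las2} J. B. Lasserre, On convex optimization without convex representation, Optim. Lett. 5 (2011), 549--556; arXiv:1006.5137.

\bibitem{nesterov} Yu. Nesterov and A. Nemirovskii, {\it Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, 1994.

\bibitem{osgood} W. F. Osgood, Beweis der Existenz einer L\"osung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung, Monatsh. Math. Phys. 9 (1898), 331--345.

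\end{thebibliography}

\end{document}
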